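# Two samples suffice: a short proof of Ye's .699-approximation for Max-Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ye's approximation theorem for Max-Bisection with non-negative edge weights. Given an optimal solution of the semidefinite relaxation, run Ye's rounding twice and keep the better bisection. We show that this attains his ratio in expectation for every value of the rounding parameter, and in particular attains .699 on graphs with at least $10^4$ nodes. The fact that the maximum of two numbers is at least any convex combination of them replaces the auxiliary random variable, the two optimizations attached to it, and the repeated-sampling argument of the original proof.

**Key words.** graph bisection – approximation algorithm – semidefinite programming – randomized rounding

## 1. Introduction

Let $V=\{1,\dots,n\}$, with $n$ even, be the node set of a graph with weights $w_{ij}=w_{ji}\ge 0$ and $w_{ii}=0$. The weight of the cut defined by $S\subseteq V$ is

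$$w(S):=\sum_{i\in S,\ j\notin S}w_{ij}.$$

Max-Bisection asks for the heaviest cut with $|S|=n/2$. If a cut is encoded by a vector of signs and $e$ denotes the all-ones vector, the problem reads

$$\text{(MB)}\qquad w^*:=\max\Big\{\frac14\sum_{i,j}w_{ij}(1-x_ix_j)\ :\ e^Tx=0,\ \ x\in\{-1,1\}^n\Big\}.$$

Replacing $xx^T$ by a positive semidefinite matrix gives the relaxation

$$\text{(SDP)}\qquad w^{SD}:=\max\Big\{\frac14\sum_{i,j}w_{ij}(1-X_{ij})\ :\ \sum_{i,j}X_{ij}=0,\ \ X_{jj}=1\ \ (j\in V),\ \ X\succeq0\Big\},$$

and $w^{SD}\ge w^*$.

Frieze and Jerrum [3] obtained the ratio .651 by applying the rounding of Goemans and Williamson [4] to (SDP) and then repairing the block sizes greedily. Ye [10] reached .699 by mixing the solution of (SDP) with the identity matrix before rounding, a device he credits also to Nesterov [7] and Zwick [11]. Further refinements gave .7016 (Halperin and Zwick [5]) and .7028 (Feige and Langberg [2]). The much larger ratios .85 of Raghavendra and Tan [8] and .8776 of Austrin, Benabbas and Georgiou [1] use the Lasserre hierarchy, a decorrelation step and inequalities in three variables. Our subject is the proof of Ye's theorem, and we do not improve the ratio.

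The repair divides the weight of a cut by at most $1+\mu$, where $\mu$ measures its imbalance. The expected weight and the expected imbalance are both easy to bound. The difficulty is that weight and imbalance are dependent, so one cannot simply divide one expectation by the other. We show that this division is valid for the better of two independent runs. This is Lemma 1, which we have not seen elsewhere, and it takes the place of the main part of the analyses in [3, 10]. The rounding method and the moment estimates of Lemma 2 are Ye's, and we prove what we need about them.

As in [10], we work with an exact optimal solution of (SDP) and exact real arithmetic. Finite precision is discussed in Sect. 5.

## 2. The .699-method of Ye

Let $\bar X$ be optimal for (SDP) and fix $\theta\in[0,1]$. One *run* of the method has two steps.

1. Draw $u$ from $N(0,\ \theta\bar X+(1-\theta)I)$ and put $\hat x=\mathrm{sign}(u)$. Let $S$ be the larger of the blocks $\{i:\hat x_i=1\}$ and $\{i:\hat x_i=-1\}$, either one in case of a tie.
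2. Return the set $\tilde S$ of the $n/2$ nodes $i\in S$ with the largest values of $\zeta(i):=\sum_{j\notin S}w_{ij}$.

Define the *imbalance* $\mu:=|e^T\hat x|/n$, so that $0\le\mu\le1$ and $|S|=(1+\mu)n/2$. Every edge from $\tilde S$ to $V\setminus S$ crosses the returned bisection, and therefore

$$w(\tilde S)\ \ge\ \sum_{i\in\tilde S}\zeta(i)\ \ge\ \frac{n/2}{|S|}\sum_{i\in S}\zeta(i)\ =\ \frac{w(S)}{1+\mu}. \tag{1}$$

The analysis quotes one classical fact (see [4]): if two jointly normal variables have mean 0, variance 1 and correlation $t$, then the product of their signs has mean $\frac2\pi\arcsin t$. Hence

$$\mathrm{Ex}[\hat x_i\hat x_j]=f(\bar X_{ij})\quad\text{for } i\ne j,\qquad\text{where}\quad f(y):=\frac2\pi\arcsin(\theta y). \tag{2}$$

Ye states his guarantee in terms of

$$\alpha(\theta):=\min_{-1\le y<1}\frac{1-f(y)}{1-y},\qquad b(\theta):=1-f(1),\qquad c(\theta):=\min_{-1\le y<1}\frac{f(1)-f(y)}{1-y}$$

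and $\beta(\theta):=(1-\frac1n)\,b(\theta)+c(\theta)$. His ratio is

$$r^{MB}:=\max_{0\le\theta\le1}r(\theta),\qquad\text{where}\quad r(\theta):=\frac{\alpha(\theta)}{1+\sqrt{1-\beta(\theta)}}.$$

For comparison, we recall how he obtains it. Extending [3], he introduces the random variable

$$z(\gamma)=\frac{w(S)}{w^*}+\gamma\,\frac{|S|(n-|S|)}{n^2/4}.$$

For a run in which $z(\gamma)$ is at least its mean, he bounds $w(\tilde S)$ by minimizing over the possible sizes of $S$, and then maximizes that bound over $\gamma$. Finally he appeals to the analysis in [3], by which sufficiently many runs are likely to include one where $z(\gamma)$ nearly reaches its mean. None of these steps is needed below.

## 3. Two runs and a shorter analysis

Make two independent runs and keep the heavier bisection. Let $W$ and $W'$ be the weights of the two bisections, so that the output has weight

$$M:=\max\{W,W'\}.$$

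The symbols $\hat x$, $S$ and $\mu$ will always refer to the first run.

**Lemma 1.** *The output satisfies*

$$\mathrm{Ex}[M]\ \ge\ \frac{\mathrm{Ex}[w(S)]}{1+\mathrm{Ex}[\mu]}.$$

*Proof.* Since $0\le\mu\le1$, we have $M\ge\mu W+(1-\mu)W'$. Together with (1), this gives

$$w(S)\ \le\ W+\mu W\ \le\ M+\mu W'+(W-W').$$

Take expectations. The last term has mean zero, and $\mu$ is independent of $W'$, so

$$\mathrm{Ex}[w(S)]\ \le\ \mathrm{Ex}[M]+\mathrm{Ex}[\mu]\,\mathrm{Ex}[W']\ \le\ (1+\mathrm{Ex}[\mu])\,\mathrm{Ex}[M].\qquad\square$$

The second run serves to trade $\mu W$, a product of dependent variables, for $\mu W'$, a product of independent ones.

## 4. The .699-approximation

Each of the two expectations on the right side of Lemma 1 is controlled by a straight line lying above $f$.

**Lemma 2.** *Suppose that the numbers $\alpha\ge0$, $a$ and $c$ satisfy*

$$f(y)\le1-\alpha(1-y)\quad\text{and}\quad f(y)\le a+cy\qquad\text{for all } y\in[-1,1]. \tag{3}$$

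*Then $\mathrm{Ex}[w(S)]\ge\alpha w^*$ and $\mathrm{Ex}[\mu^2]\le a+b(\theta)/n$.*

*Proof.* By (2) and the first inequality in (3),

$$\mathrm{Ex}[w(S)]=\frac14\sum_{i,j}w_{ij}\big(1-f(\bar X_{ij})\big)\ \ge\ \alpha\, w^{SD}\ \ge\ \alpha\, w^*.$$

On the diagonal, $\hat x_i^2=1=f(\bar X_{ii})+b(\theta)$. Thus (2), the second inequality in (3) and $\sum_{i,j}\bar X_{ij}=0$ give

$$n^2\,\mathrm{Ex}[\mu^2]=\sum_{i,j}\mathrm{Ex}[\hat x_i\hat x_j]=\sum_{i,j}f(\bar X_{ij})+n\,b(\theta)\ \le\ n^2a+n\,b(\theta).\qquad\square$$

Since $\mathrm{Ex}[\mu]\le\sqrt{\mathrm{Ex}[\mu^2]}$, the two lemmas show that, whenever (3) holds with $\alpha\ge0$,

$$\mathrm{Ex}[M]\ \ge\ \frac{\alpha}{1+\sqrt{a+b(\theta)/n}}\cdot w^*. \tag{4}$$

Ye's theorem follows by choosing the lines.

**Theorem 1.** *For every even $n$, all non-negative weights and every $\theta\in[0,1]$, the better of two independent runs has expected weight at least $r(\theta)\,w^*$. With the maximizing $\theta$, this is a polynomial-time algorithm for Max-Bisection with expected cut at least $r^{MB}w^*$. With $\theta=.89$ and $n\ge10^4$, it is a .699-approximation.*

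*Proof.* By the definitions of $\alpha(\theta)$ and $c(\theta)$, condition (3) holds for

$$\alpha=\alpha(\theta),\qquad c=c(\theta),\qquad a=1-b(\theta)-c(\theta).$$

Here $a+b(\theta)/n=1-\beta(\theta)$, so (4) reads $\mathrm{Ex}[M]\ge r(\theta)\,w^*$. The algorithm solves one semidefinite program, draws two normal vectors and sorts two lists, so it takes polynomial time.

It remains to exhibit two lines for $\theta=.89$. For $s>0$, the tangent to $\arcsin t$ at $t=-s/\sqrt{1+s^2}$ is

$$\ell_s(t)=s-\arctan s+t\sqrt{1+s^2}.$$

It lies above $\arcsin$ on $[-1,0]$, where $\arcsin$ is concave. On $[0,.89]$ the function $\arcsin$ is convex, so the tangent stays above it there provided that $\ell_s(.89)\ge\arcsin(.89)=1.09734\ldots$. In that case $f(y)\le\frac2\pi\ell_s(.89y)$ on $[-1,1]$. Both of the following tangents qualify.

| $s$ | $\ell_s(.89)$ | $\frac2\pi\,\ell_s(.89y)$ |
|---|---|---|
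| $13/12$ | $1.57009\ldots$ | $(.16422\ldots)+(.83533\ldots)\,y$ |
| $3/5$ | $1.09748\ldots$ | $(.03793\ldots)+(.66075\ldots)\,y$ |

The first line is below $.1645+.8355y$ at $y=\pm1$, and hence on all of $[-1,1]$, so we may take $\alpha=.8355$. The second line has intercept $a<.038$. Since $b(\theta)\le1$ and $n\ge10^4$, the ratio in (4) is at least

$$\frac{.8355}{1+\sqrt{.0381}}\ >\ \frac{.8355}{1.1952}\ >\ .69904.\qquad\square$$

## 5. Final remarks

The proof explains the form of Ye's ratio. The term $\sqrt{1-\beta(\theta)}$, which in [10] emerges from the optimizations over $|S|$ and $\gamma$, is simply a bound on the expected imbalance. Räty and Tomon [9] and Hou, Lin and Zeng [6, Lemma 3.2] also bound the expected imbalance of a hyperplane cut through its second moment, in work on extremal bisection problems. They bound the cost of the repair by a fixed multiple of the imbalance, so the question of dependence does not arise. The corresponding step here would be $\mu W\le\mu w^*$. It yields only $\alpha(\theta)-\sqrt{1-\beta(\theta)}$, which is about .64 at $\theta=.89$.

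Lemma 1 uses nothing about the distribution of $\hat x$. It therefore applies to any random cut followed by the greedy repair, whatever relaxation and rounding produced the cut. Keeping the best of more than two runs can only increase the output, so Theorem 1 also covers the repeated sampling used in [10].

Finally, suppose that $\bar X$ is feasible but has value only $(1-\varepsilon)w^{SD}$. The same proof then gives (4) with an extra factor $1-\varepsilon$, and for small $\varepsilon$ the gap between .69904 and .699 absorbs this loss.

For any $\theta<1$, one can also make room above $r(\theta)$ itself. Replace $I$ in Step 1 by Ye's other mixing matrix, $\frac n{n-1}(I-\frac1nee^T)$. This lowers every off-diagonal covariance by $(1-\theta)/(n-1)$. As $\arcsin$ has slope at least 1, every edge is cut with probability larger by at least

$$\eta:=\frac{1-\theta}{\pi(n-1)},$$

while $\mathrm{Ex}[\mu^2]$ does not increase. Because $\sum_{i<j}w_{ij}\ge w^*$, inequality (4) then holds with numerator $(1-\varepsilon)\alpha(\theta)+\eta$. Since $\alpha(\theta)\le1$, solving (SDP) to relative accuracy $\varepsilon\le\eta$ already gives the full ratio $r(\theta)$.
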